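# Minimum Storage of Probabilistic Decision Diagrams for Identifying K States by Noisy Questions

Claude

*Autonomous unpublished manuscript*

**SUMMARY** This paper studies the storage that a probabilistic decision tree needs to identify one of $K$ states with error probability $\varepsilon$, when identical subtrees are stored once. Tests are conditionally independent, all outcome probabilities are positive, and no test is repeated on a path. A lower bound of order $K\ln^2(1/\varepsilon)$ is derived for every such decision table. It is attained when the tests are arbitrary questions answered through a memoryless channel and independent copies of each test are available. The minimum storage is then $(1+o(1))K\ln^2(1/\varepsilon)/(2\Phi)$ as $\varepsilon\to0$, uniformly in $K$, where $\Phi$ is an explicit function of the channel. The formula extends to unequal error probabilities and to the weighted sum of storage and expected Hamming loss. Over a binary symmetric channel, any family of questions that separates the states has a coefficient between $K/2$ and $K-1$, and both extremes occur.

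## 1. Introduction

A decision procedure built from noisy tests consumes two resources: the time spent on tests and the storage occupied by the procedure. Storage is normally reduced by merging identical subtrees, which turns a decision tree into a decision diagram[2].

Ohta and Kanaya[1] gave a closed-form information theoretical lower bound on the weighted sum of expected test time and expected loss. They left the cost consisting of storage and expected loss as an open problem. Much is known about time, including its exact asymptotics for questions answered through a noisy channel[3] and approximation algorithms for certain noisy tables[4].

Less is known about storage. For two states, counters and boosting constructions achieve error $\varepsilon$ with $O(\ln^2(1/\varepsilon))$ nodes[5]. Moore and Shannon[6] proved a lower bound of this order for relay networks. Braverman, Garg and Zamir[7] bounded the width needed to detect a small bias with constant error, and Wang[8] bounded the width needed for worst-case approximate counting. Automata with cycles need only $O(\ln(1/\varepsilon))$ memory states for two hypotheses, but they have no bound on the number of observations[9],[10].

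These results do not determine the storage for $K$ states. The obvious design takes a noiseless tree with $K-1$ nodes and makes each node reliable separately. A better diagram might let one node serve many pairs of states at once. Applying a two-state bound to every pair cannot exclude large savings of this kind, because $\lceil\log_2K\rceil$ questions already separate all pairs.

This paper settles the problem to first order when arbitrary questions can be asked, with independent noise, through a channel with positive transition probabilities. If state $k$ may be missed with probability $e^{-L_k}$, where $L_1\ge\cdots\ge L_K\ge0$ and $L_1\ge3$, the minimum storage is

$$\frac1\Phi\Big(L_1L_2+\frac12\sum_{k=3}^KL_k^2\Big)+O(KL_1\ln L_1).$$

Both $\Phi$ and the implied constant depend only on the channel. Thus, for equal errors, sharing nodes reduces the factor $K-1$ to exactly $K/2$.

The lower bound holds for every table with positive entries. It assigns each node to at most one state and shows that each state must own a quadratic number of nodes. We know of no earlier lower bound of order $K\ln^2(1/\varepsilon)$, and of no earlier determination of the constant for $K\ge3$.

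## 2. Preliminaries

Let $\mathcal U=\{1,\dots,K\}$, $K\ge2$, be the set of states. A test $t$ has outcomes $0,\dots,b-1$, and the decision table gives the probability $P_t(o|k)$ of outcome $o$ under state $k$.

A *decision diagram* is a finite rooted directed acyclic graph. Each internal node $v$ carries a test $t_v$ and has one edge for each outcome. Several edges may enter the same node. Each leaf carries a state, which is the decision taken there.

**Assumptions:**

1. The loss is the Hamming metric.
2. Outcomes of different tests are independent given the state.
3. No test occurs twice on a directed path.
4. All outcome probabilities are at least some $\mu>0$.

Assumptions 1–3 correspond to the setting of Ref. (1). For upper bounds, we also assume that each test has as many independent copies as required. Assumption 3 is then met by giving a node the copy numbered by its longest distance to a leaf.

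Our main example is the table of *noisy questions*. Let $\Gamma(o|z)$ be a channel with finite alphabets and positive entries, whose rows are not all equal. A question is a map $q$ from $\mathcal U$ to the input alphabet, and its outcome distribution under state $k$ is $\Gamma(\cdot|q(k))$.

We write $[a]_+=\max(a,0)$.

## 3. Performance Measures

If an internal node $v$ has $m_v$ distinct sons, the *storage* is

$$S=\sum_v(m_v-1).$$

This counts two-way branches. For binary tests it is the number of internal nodes, once nodes with a single son are deleted.

Sharing of subtrees is essential. A tree with storage $S$ has $S+1$ leaves, so some leaf is reached after at most $\log_2(S+1)$ branchings. Under a wrong state, this leaf has probability at least $\mu^{\log_2(S+1)}$. Hence an unmerged tree needs storage growing as a power of $1/\varepsilon$.

Let $e_k$ be the error probability under state $k$. Let $S(\varepsilon_1,\dots,\varepsilon_K)$ be the minimum storage subject to $e_k\le\varepsilon_k$ for all $k$, and write $S(\varepsilon)$ when all the limits equal $\varepsilon$. For a prior $Q$ and a weight $\rho>0$, the *cost* is

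$$C=S+\rho D,\qquad D=\sum_kQ(k)e_k.$$

Put $L_k=\ln(1/\varepsilon_k)\ge0$, and number the states so that $L_1\ge\cdots\ge L_K$. Throughout, $L$ is any number with $L\ge\max(3,L_1)$. Define

$$V=L_1L_2+\frac12\sum_{k=3}^KL_k^2.\tag{1}$$

We next define the quantity that measures the worth of one branch. For $0<p,r<1$, let $\Lambda_p(x)=\ln(1-p+pe^x)$ and

$$\Phi(p,r)=\max_{x,y\ge0}\big[xy-y\Lambda_p(x)-x\Lambda_r(y)\big].\tag{2}$$

We have $\Lambda_p(x)\ge px$, $\Lambda_p'(0)=p$ and $0\le x-\Lambda_p(x)\le\ln(1/p)$. Consequently:

- The bracket is positive only if $x<r^{-1}\ln(1/p)$ and $y<p^{-1}\ln(1/r)$, so the maximum exists.
- $\Phi(p,r)>0$ if and only if $p+r<1$.
- $\Phi(p,r)\le\ln(1/p)\ln(1/r)$, since the bracket is at most $(x-\Lambda_p(x))(y-\Lambda_r(y))$.

For a test $t$ and a channel $\Gamma$, put

$$\Phi(t)=\max_{j\ne k,\,E}\Phi\big(P_t(E|j),\,1-P_t(E|k)\big),\qquad \Phi_\Gamma=\max_{z,z',E}\Phi\big(\Gamma(E|z),\,1-\Gamma(E|z')\big).$$

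Here $E$ ranges over the nonempty proper sets of outcomes. We have $\Phi_\Gamma>0$, and every noisy question satisfies $\Phi(t)\le\Phi_\Gamma$.

## 4. Lower Bound of Storage

As in Refs. (7) and (8), we attach numbers to the nodes and limit the progress made in one step. Lemmas 1 and 2 bound the progress of a single node. Lemmas 3 and 4 show that only one state can be credited with it.

**Lemma 1:** For every $y\ge0$,

$$\int_0^\infty\big[\min(u,y)-pu-\Lambda_r(y)\big]_+\frac{du}u\le\Phi(p,r).$$

*Proof:* We may assume $y>0$. Put $\theta=\Lambda_r(y)/y$. If $\theta\ge1-p$, the integrand vanishes. Otherwise it is positive exactly for $\theta y/(1-p)<u<(1-\theta)y/p$. Integration on the two sides of $u=y$ gives

$$y\Big[\theta\ln\frac\theta{1-p}+(1-\theta)\ln\frac{1-\theta}p\Big].$$

This is the value of the bracket in Eq. (2) at $x=\ln\frac{(1-\theta)(1-p)}{\theta p}>0$. □

**Lemma 2:** Let a node with test $t$ select its sons $1,\dots,m$ with probabilities $P_i$ under state $j$ and $P_i'$ under state $k\ne j$. For numbers $\alpha_i\ge0$ and $\beta_i>0$, put

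$$g(\lambda)=\min_i(\lambda\alpha_i+\ln\beta_i)-\lambda\sum_iP_i\alpha_i-\ln\sum_iP_i'\beta_i.$$

Then $\int_0^\infty[g(\lambda)]_+\,d\lambda/\lambda\le(m-1)\Phi(t)$.

*Proof:* Order the sons so that $\alpha_1\le\cdots\le\alpha_m$, and denote the minimum in $g$ by $h(\lambda)$. Put

$$c_i=\sup_{\lambda>0}[h(\lambda)-\lambda\alpha_i].$$

Then $h(\lambda)\le\lambda\alpha_i+c_i\le\lambda\alpha_i+\ln\beta_i$. Replacing $\beta_i$ by $e^{c_i}$ therefore leaves $h$ unchanged and does not decrease $g$. We make this replacement.

For $l<m$, let $d_l=\alpha_{l+1}-\alpha_l$ and $y_l=c_l-c_{l+1}$. The number $c_i$ is a convex nonincreasing function of $\alpha_i$. Hence $y_l\ge0$, we have $y_l=0$ whenever $d_l=0$, and the remaining ratios $y_l/d_l$ are nonincreasing. Since

$$\lambda\alpha_i+c_i=\lambda\alpha_1+c_m+\sum_{l<i}\lambda d_l+\sum_{l\ge i}y_l,$$

it follows that

$$h(\lambda)=\lambda\alpha_1+c_m+\sum_l\min(\lambda d_l,y_l).$$

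Put $p_l=\sum_{i>l}P_i$ and $r_l=\sum_{i\le l}P_i'$. Then $\sum_iP_i\alpha_i=\alpha_1+\sum_lp_ld_l$. The functions $i\mapsto e^{y_l\mathbf 1[i\le l]}$ are positive and nonincreasing, so repeated use of Chebyshev's sum inequality gives

$$\sum_iP_i'e^{c_i}=e^{c_m}\sum_iP_i'\prod_le^{y_l\mathbf 1[i\le l]}\ge e^{c_m}\prod_le^{\Lambda_{r_l}(y_l)}.$$

Therefore

$$g(\lambda)\le\sum_{l=1}^{m-1}\big[\min(\lambda d_l,y_l)-p_l\lambda d_l-\Lambda_{r_l}(y_l)\big].$$

Terms with $d_l=0$ vanish. Apply Lemma 1 to each other term with $u=\lambda d_l$. Finally, $\Phi(p_l,r_l)\le\Phi(t)$, as is seen by taking for $E$ the outcomes that lead to the sons $l+1,\dots,m$. □

Now fix a diagram with $e_k\le\varepsilon_k$ for all $k$. Let $e_k(v)$ be the error probability under state $k$ when the procedure is started at $v$. By Assumptions 2 and 3, it is the average of its values at the sons of $v$, weighted by their probabilities under $k$.

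**Definition:** State $k$ *owns* the node $v$ if $e_k(v)<e_j(v)$ for all $j\ne k$.

A node has at most one owner. Fix $k$, and put

$$\alpha(v)=\min_{j\ne k}e_j(v),\qquad\beta(v)=e_k(v)+\varepsilon_k,$$

$$f_\lambda(v)=\ln\beta(v)+\max\{\lambda\alpha(v),1/L\}.$$

For an internal node $v$ with sons $v_1,\dots,v_m$, define

$$\Delta_v(\lambda)=\big[\min_if_\lambda(v_i)-f_\lambda(v)\big]_+.$$

The floor $1/L$ prevents many nodes owned by other states from each making a small contribution. We use the abbreviations

$$\eta=L^{-1}\ln(L/\mu^2),\qquad\ell=2+\ln(L/\mu).$$

**Lemma 3:** If $\Delta_v(\lambda)>0$, then $\lambda\alpha(v)>\mu/L$. Moreover,

$$\int_0^\infty\Delta_v(\lambda)\frac{d\lambda}\lambda\le(m_v-1)(\Phi(t_v)+\eta).$$

*Proof:* If $m_v=1$, then $\Delta_v=0$, so let $m_v\ge2$. Choose $j\ne k$ with $e_j(v)=\alpha(v)$. In the notation of Lemma 2,

$$\alpha(v)\ge\sum_iP_i\alpha(v_i),\qquad\beta(v)=\sum_iP_i'\beta(v_i).\tag{3}$$

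Let $g$ be the function of Lemma 2 for $\alpha_i=\alpha(v_i)$ and $\beta_i=\beta(v_i)$. Let $\alpha_-$ and $\alpha_+$ be the least and greatest $\alpha_i$. By Eq. (3), $\alpha(v)\ge\mu\alpha_+$ and $\beta(v)\ge\mu\beta_i$ for all $i$. There are three cases.

(i) If $\lambda\alpha_+\le1/L$, the son with the least $\beta_i$ shows that $\Delta_v(\lambda)=0$. Since $\alpha(v)\ge\mu\alpha_+$, this proves the first assertion.

(ii) If $\lambda\alpha_-\ge1/L$, then Eq. (3) gives $\Delta_v(\lambda)\le[g(\lambda)]_+$.

(iii) If $\lambda\alpha_-<1/L<\lambda\alpha_+$, then Eq. (3) gives $\Delta_v(\lambda)\le[g(\lambda)]_++1/L$. The son with the least $\alpha_i$ satisfies

$$f_\lambda(v_i)\le\ln\beta(v)+\ln(1/\mu)+1/L\le\ln\beta(v)+1/\mu,$$

whereas $f_\lambda(v)\ge\ln\beta(v)+\lambda\mu\alpha_+$. Thus $\Delta_v(\lambda)>0$ requires $1/L<\lambda\alpha_+<\mu^{-2}$. This interval has measure $\ln(L/\mu^2)$ with respect to $d\lambda/\lambda$.

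The integral of $\Delta_v$ therefore exceeds that of $[g]_+$ by at most $\eta$. Lemma 2 completes the proof. □

**Lemma 4:** Let $M_k=\max_{j\ne k}L_j$ and $V_k=\int_0^{M_k}[L_k-a]_+\,da$. Summing over the internal nodes owned by $k$, we have

$$\sum_v(m_v-1)(\Phi(t_v)+\eta)\ge V_k-2L\ell.$$

*Proof:* If $M_k<\ln L$, the right side is negative. Otherwise take $\lambda=e^a$ with $\ln L\le a\le M_k$, and put $c=-a-\ln(L/\mu)<0$.

At the root, $\lambda\alpha\le1$ and $\beta\le2\varepsilon_k$, so $f_\lambda\le2-L_k$. At every leaf, $f_\lambda\ge0$. Indeed, a leaf labeled $k$ has $\alpha=1$ and $f_\lambda=\lambda-L_k$, while any other leaf has $\beta\ge1$.

Start at the root, always move to a son with the least $f_\lambda$, and stop at the first node where $f_\lambda\ge c$. The values of $\Delta_v(\lambda)$ at the preceding nodes sum to at least

$$c-(2-L_k)=L_k-a-\ell.$$

Each of these nodes has $\beta(v)<e^c$. If it also has $\Delta_v(\lambda)>0$, Lemma 3 gives

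$$e_k(v)<\beta(v)<e^c=\frac\mu{L\lambda}<\alpha(v),$$

so it is owned by $k$. Hence

$$\sum_{v\text{ owned by }k}\Delta_v(e^a)\ge[L_k-a-\ell]_+.$$

Integrate over $\ln L\le a\le M_k$. The right side gives at least $V_k-L\ln L-L\ell\ge V_k-2L\ell$, and Lemma 3 bounds the left side. □

**Theorem 1:** For every table satisfying Assumptions 1–4, every diagram with $e_k\le e^{-L_k}$ for all $k$ satisfies

$$\sum_v(m_v-1)(\Phi(t_v)+\eta)\ge V-2KL\ell.\tag{4}$$

In particular, if $\Phi^*>0$ and $\Phi(t)\le\Phi^*$ for all tests, then

$$S\ge V/\Phi^*-O(KL\ln L),$$

where the implied constant depends only on $\mu$ and $\Phi^*$.

*Proof:* We have $V_1=L_1L_2-L_2^2/2$ and $V_k=L_k^2/2$ for $k\ge2$, so $\sum_kV_k=V$. Different states own different nodes, and summing Lemma 4 gives Eq. (4). The second statement follows from $V\le KL^2/2$ and $\eta=O(L^{-1}\ln L)$. □

## 5. Construction of Optimal Diagrams

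This section treats noisy questions. Implied constants depend only on $\Gamma$.

Fix $z,z',E$ attaining $\Phi_\Gamma$, and put $p=\Gamma(E|z)$ and $r=1-\Gamma(E|z')$. To *ask about* a set $X$ of states, we send $X$ to $z'$ and its complement to $z$, and read an outcome in $E$ as "yes". This takes one unit of storage. A false "yes" has probability $p$, and a false "no" has probability $r$.

A *counter* asks $n$ copies of a question, records how many have been asked and how many were answered "yes", and compares the final count with a threshold. By Hoeffding's inequality, it achieves error $\xi\le1/2$ with $n=O(\ln(1/\xi))$ and storage $O(n^2)$.

**Lemma 5:** For fixed $\xi\in(0,1/2]$, the state can be identified with error at most $\xi$ under each state in storage $O(K)$. If only single states may be asked about, storage $O(K\ln^2K)$ suffices.

*Proof:* Take a balanced binary search tree. It has at most $2K2^{-h}$ nodes at level $h\ge1$, counted from the bottom. Replace each such node by a counter with error $\xi2^{-h}$. The total error is at most $\xi$, and the storage is $O(K\sum_hh^22^{-h})=O(K)$.

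For the second statement, ask about the states in turn with counters of error $\xi/K$. □

We call the diagram of Lemma 5 a *guesser*. The main construction keeps one candidate, tests it against all other states, and calls a guesser when the candidate loses its lead. The use of a single replaceable candidate comes from the Boyer–Moore majority vote algorithm[11]. Guessing followed by confirmation is the principle of the Yamamoto–Itoh scheme[12].

Let $x,y>0$ attain the maximum in Eq. (2). Put $A=\Lambda_p(x)\in(0,x)$ and $B=\Lambda_r(y)\in(0,y)$, and define

$$\sigma_+=(B,\ A-x),\qquad\sigma_-=(B-y,\ A).$$

These vectors generate a lattice whose fundamental cell has area

$$(x-A)(y-B)-AB=\Phi_\Gamma.$$

Choose an integer $n$ with $nB\ge x+y+\ln2$, and use guessers with error $\xi=e^{-nx}/2$. Put $H_k=L_k+2\ln L$.

A *position* $(k;u,s)$ consists of a candidate $k$ and a point $(u,s)$ of the plane. Start at $(1;H_1,H_1)$, and repeatedly apply the first rule whose condition holds.

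1. If $s\le0$, stop with decision $k$.
2. If $u<s$, run a guesser, make its output the candidate, and add $n\sigma_+$ to $(u,s)$.
3. If $u>H_k$, add $\sigma_-$ without testing.
4. If $k=1$ and $s>H_2$, add $\sigma_+$ without testing.
5. Otherwise ask about $\{k\}$. Add $\sigma_+$ for "yes" and $\sigma_-$ for "no".

Positions governed by Rules 3 and 4 need no nodes, because edges entering them are redirected. The continuation from Rule 2 does not depend on the old candidate, so one guesser for each point $(u,s)$ suffices.

**Lemma 6:** The rules define a finite acyclic diagram, and every run makes $O(L)$ moves. If a guesser has storage $G$, the diagram has storage at most

$$V/\Phi_\Gamma+O(KL\ln L+GL).$$

*Proof:* Rules 3–5 start with $u\ge s$ and decrease $u-s$ by at most $x+y$. Rule 2 increases $u-s$. Hence

$$u\ge s-x-y\tag{5}$$

at every reachable position.

Both $\sigma_+$ and $\sigma_-$ decrease $\tau=u/y+s/x$ by exactly $\Phi_\Gamma/(xy)$. Initially $\tau=O(L)$. While $s>0$, Eq. (5) bounds $\tau$ below by a constant. This proves the first assertion.

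All points reached lie in one translate of the lattice. For a candidate $k\ge2$, Rule 5 is used only in the triangle $0<s\le u\le H_k$, of area $H_k^2/2$. For $k=1$, the further condition $s\le H_2$ leaves a trapezoid of area $H_1H_2-H_2^2/2$.

Each region is convex and has perimeter $O(L)$. Its number of lattice points is therefore at most its area divided by $\Phi_\Gamma$, plus $O(L)$. The total is $V/\Phi_\Gamma+O(KL\ln L)$.

By Eq. (5) and the bound on $\tau$, Rule 2 is used only in a strip of width $O(1)$ and length $O(L)$. There are thus $O(L)$ guessers. □

**Lemma 7:** If $L$ exceeds a constant depending on $\Gamma$, the diagram satisfies $e_i\le e^{-L_i}$ for every $i$.

*Proof:* Let $i$ be the true state. Put $\varphi=e^{-u}$ when the candidate is $i$, and $\varphi=e^{-s}$ otherwise. Initially $\varphi\le e^{-H_i}$. At a wrong decision, $\varphi\ge1$.

Rule 5 preserves the conditional expectation of $\varphi$, because

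$$(1-r)e^{-B}+re^{y-B}=1,\qquad pe^{x-A}+(1-p)e^{-A}=1.$$

Before Rule 2, $\varphi\ge e^{-s}$. By Eq. (5) and the choice of $n$ and $\xi$, its conditional expectation afterwards is at most

$$e^{-u-nB}+\xi e^{-s+nx}\le e^{-s}.$$

Rule 3 decreases $\varphi$ unless the candidate is $i$. In that case the new value is at most $e^{-H_i+y}$.

Rule 4 decreases $\varphi$ if $i=1$. Otherwise the new value is at most $e^{-H_2+x}\le e^{-H_i+x}$.

Thus each of the $O(L)$ moves adds at most $e^{-H_i+x+y}$ to the expectation. Markov's inequality gives $e_i\le O(L)e^{-H_i}=O(1/L)e^{-L_i}$. □

**Theorem 2:** If all questions through $\Gamma$ are available, then

$$S(e^{-L_1},\dots,e^{-L_K})=\frac1{\Phi_\Gamma}\Big(L_1L_2+\frac12\sum_{k=3}^KL_k^2\Big)+O(KL\ln L),$$

with an implied constant depending only on $\Gamma$. In particular,

$$S(\varepsilon)=(1+o(1))\frac{K\ln^2(1/\varepsilon)}{2\Phi_\Gamma}\qquad(\varepsilon\to0)$$

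uniformly in $K$. If only the $K$ questions about single states are available, the first formula holds with remainder $O(KL(\ln L+\ln^2K))$.

*Proof:* The lower bound is Theorem 1, and the upper bound follows from Lemmas 5–7. If $L$ is below the constant in Lemma 7, replace it by that constant. This changes only the implied constant. □

We can now give the counterpart for storage of the cost bound in Ref. (1).

**Theorem 3:** Suppose that all questions through $\Gamma$ are available and $Q(1)\ge\cdots\ge Q(K)>0$. Put $L_k=[\ln(\rho Q(k))]_+$ and $L=\max(3,L_1)$. Then

$$\min(S+\rho D)=\frac1{\Phi_\Gamma}\Big(L_1L_2+\frac12\sum_{k=3}^KL_k^2\Big)+O(KL\ln L).$$

*Proof:* The diagram of Theorem 2 has $\rho D\le\sum_k\rho Q(k)e^{-L_k}\le K$. This gives the upper bound.

For an arbitrary diagram, put $L_k'=\min\{L_k,\ln(1/e_k)\}$ and $w_k=L_k-L_k'$. Extend Eq. (1) to unsorted arguments by symmetry. On $[0,L]^K$, this function is Lipschitz with constant $L$ in each argument. Theorem 1, applied to the numbers $L_k'$, gives

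$$S\ge\frac V{\Phi_\Gamma}-\frac L{\Phi_\Gamma}\sum_kw_k-O(KL\ln L).$$

If $w_k>0$, then $\rho Q(k)e_k=e^{w_k}$. Since $e^w-Lw/\Phi_\Gamma\ge-O(L\ln L)$ for all $w\ge0$, adding $\rho D$ proves the lower bound. □

The remainder is of lower order for every fixed prior as $\rho\to\infty$. It is also of lower order for uniform priors whenever $\rho/K\to\infty$.

## 6. Evaluation

We first compare the construction with the usual design. Take a binary symmetric channel with crossover probability $0.1$, and let $L=\ln(1/\varepsilon)$. A majority vote needs about $L/\ln(5/3)$ answers. Stopping it as soon as the majority is settled leaves a square grid whose side is half this number. Using such a vote at every node of a noiseless tree takes about $0.96(K-1)L^2$ nodes.

Substituting $x=y=2.85$ in Eq. (2) gives $\Phi_\Gamma>2.61$. Theorem 2 therefore uses fewer than $0.2KL^2$ nodes for large $L$.

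We next examine the lower bound when the tests are restricted. Fix a binary symmetric channel with crossover probability $p\in(0,1/2)$. Let $\mathcal F$ be a family of yes/no questions that separates every pair of states. Denote by $\kappa_-$ and $\kappa_+$ the lower and upper limits of

$$\Phi(p,p)\,S(\varepsilon)/\ln^2(1/\varepsilon)$$

as $\varepsilon\to0$, when only copies of the questions in $\mathcal F$ may be used.

**Theorem 4:**

(a) Every separating family satisfies $K/2\le\kappa_-\le\kappa_+\le K-1$.

(b) For the comparisons "is the state at most $i$?", $1\le i<K$, we have $\kappa_-=\kappa_+=K-1$.

(c) Let $\mathcal F$ consist of $N\ge3\log_2K$ independent, uniformly random questions. With probability tending to 1 as $K\to\infty$, it is separating and both $\kappa_-$ and $\kappa_+$ equal $(1/2+o(1))K$.

*Proof:* (a) The lower bound is Theorem 1. For the upper bound, take a noiseless tree with $K-1$ internal nodes. Regard the two possible true answers at a node as two states, and replace the node by the diagram of Theorem 2 with error $\varepsilon/K$. This uses only the question at that node and its complement, which are equivalent over a symmetric channel.

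(b) Let $n_i$ be the storage at the nodes asking the $i$th comparison, and let $L=\ln(1/\varepsilon)$. Restrict the table to the states $i$ and $i+1$, and relabel all other leaves $i$. In the restricted table, every other comparison has $\Phi(t)=0$. Equation (4) gives

$$n_i\Phi(p,p)+S\eta\ge L^2-4L\ell.$$

Sum over $i$ and let $L\to\infty$.

(c) The probability that some pair is not separated is at most $K^22^{-N}\le1/K$. Put $m=\lfloor\frac14\log_2\log_2K\rfloor$. The first $\lceil\log_2(K/m)\rceil$ questions divide the states into at most $2K/m$ cells. Call a cell *good* if each member is separated from all the other members by a single question.

The number of other states in the cell of a given state is binomial with mean at most $m$. By Chebyshev's inequality, this cell has more than $2m$ members with probability at most $1/m$.

At least $\log_2K\ge2^{4m}$ questions remain. In a cell with at most $2m$ members, each of these questions isolates a given member with probability at least $2^{-2m}$. Hence a given state lies in a bad cell with probability at most

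$$1/m+2m\exp(-2^{2m})=o(1).$$

By Markov's inequality, only $o(K)$ states lie in bad cells, with probability tending to 1.

Identify the cell as in (a). Then use the single-state questions of Theorem 2 in a good cell, and (a) in a bad cell. Allow error $\varepsilon/2$ in each of the two stages. This gives $\kappa_+\le2K/m+K/2+o(K)$. □

Finally, consider general probabilistic tables. Call a table *$\gamma$-separated* if, for every two states, some event of some test has probabilities under them that differ by at least $\gamma$. For fixed $\mu$ and $\gamma$, the lower bound is tight up to a power of $\ln K$. The proof adapts the overlapping cuts of Indyk[13].

**Theorem 5:** For every $\gamma$-separated table satisfying Assumptions 1–4, with independent copies available,

$$(1-o(1))\frac{K\ln^2(1/\varepsilon)}{2\ln^2(1/\mu)}\le S(\varepsilon)\le O\big(\gamma^{-4}K\ln^8K\,\ln^2(K/\varepsilon)\big)$$

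as $\varepsilon\to0$. The constant in the upper bound is absolute.

*Proof:* The lower bound follows from Theorem 1 and $\Phi(t)\le\ln^2(1/\mu)$.

Put $\theta=1/\log_2K$, $J=1+\lceil\log_2^2K\rceil$ and $w=\gamma/(2J)$. Given $n\ge2$ remaining states, choose an event whose probabilities $\pi_k$ over these states have range at least $\gamma$. After complementing the event if necessary, the least value $\pi$ is at least $\gamma/2$ below a median.

Let $a_i$ be the number of remaining states with $\pi_k<\pi+iw$. Then $a_1\ge1$ and $a_J\le n/2$. Hence some $i<J$ satisfies $a_{i+1}\le K^{1/(J-1)}a_i\le2^\theta a_i$.

Use a counter to compare the frequency of the event with $\pi+(i+\frac12)w$. If the frequency is lower, retain the states with $\pi_k<\pi+(i+1)w$. Otherwise retain those with $\pi_k\ge\pi+iw$. Both sets are nonempty and proper. By Hoeffding's inequality, storage $O(w^{-4}\ln^2(K/\varepsilon))$ suffices to lose the true state with probability at most $\varepsilon/K$.

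The recursion has depth less than $K$. By induction, it has at most $n^{1+\theta}$ leaves when started from $n$ states, since

$$(n-a_i)^{1+\theta}+a_{i+1}^{1+\theta}\le(n-a_i)n^\theta+2^\theta a_i(n/2)^\theta=n^{1+\theta}.$$

Thus fewer than $K^{1+\theta}=2K$ counters are used. □

## 7. Conclusion

We derived a storage lower bound for diagrams that repeat no test on a path, valid for all tables with conditionally independent tests and positive entries. For unrestricted noisy questions with independent copies, a construction with a single candidate attains the bound to first order. This gives closed forms for the minimum storage and for the weighted sum of storage and expected Hamming loss. The Appendix shows that, for fixed $K$ and equal errors, expected test time can be minimized to first order by the same diagram.

The exact coefficient for an arbitrary restricted table remains open. Theorems 4 and 5 determine it only within a factor of 2 and a power of $\ln K$, respectively. Losses under which a state has several optimal actions are also not covered.

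## Appendix

Let $I$ be the largest Kullback–Leibler divergence between two rows of $\Gamma$, and let $L=\ln(1/\varepsilon)$. The optimal expected time $L/I$ is classical[3],[12]. We show that it is compatible with minimum storage.

**Theorem A1:** Fix $K$, and suppose that all questions through $\Gamma$ are available. As $\varepsilon\to0$, there are diagrams with all errors at most $\varepsilon$, storage $(1+o(1))KL^2/(2\Phi_\Gamma)$, and an expected number of tests $(1+o(1))L/I$ under every state. Both quantities are minimal to first order.

*Proof:* The storage is minimal by Theorem 2. By the chain rule, the divergence of the outcome sequence under state $k$ from that under another state is at most $I$ times the expected number of tests under $k$. By data processing, this divergence is at least $(1-\varepsilon)L-\ln2$. This gives the lower bound on time.

For the construction, first guess the state with error $1/L$ by counters. This takes $O(\ln L)$ tests and storage $O(\ln^2L)$. Then use the question that sends the guess to the first of two inputs attaining $I$, and all other states to the second.

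Put $n=\lceil\ln^4L\rceil$ and $\delta=1/\ln L$. Ask this question in $\lceil(L+1)/(n(I-\delta))\rceil$ blocks of $n$ tests. A block *passes* if its log-likelihood ratio in favor of the guess is at least $n(I-\delta)$. If all blocks pass, output the guess. At the first failure, enter one shared copy of the diagram of Theorem 2 with error $\varepsilon/2$.

A block records only its outcome counts, which takes storage $O(n^b)$. The added storage is therefore $o(L^2)$.

By Markov's inequality for the likelihood ratio, a wrong guess passes all blocks with probability at most $e^{-L-1}$. The total error is thus less than $\varepsilon$.

By Hoeffding's inequality, a correct guess fails a given block with probability $\exp(-\Omega(\ln^2L))$. Hence the shared diagram is entered with probability $o(1)$. Its depth is $O(L)$ by Lemma 6, so the expected number of tests is $(1+o(1))L/I$. □
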